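# The Kernel Spatial Scan Statistic in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Matheny and Phillips (2019) replaced the binary regions of Kulldorff's spatial scan statistic by Gaussian kernels. They approximated the resulting kernel spatial scan statistic (KSSS) in the plane with a grid of centers. However, such grids grow exponentially with the dimension. In this work we approximate the Bernoulli KSSS over all centers, bandwidths and rates in $\mathbb R^d$ to additive error $\varepsilon$. The time is $d\cdot\mathrm{poly}(1/\varepsilon)+2^{\tilde O(1/\sqrt\varepsilon)}$ whenever the optimal rate at the epicenter is at most $1-\varepsilon$. We prove that this exponent is optimal, up to logarithmic factors, under the Exponential Time Hypothesis. With no condition on the input, the time is $d\cdot\mathrm{poly}(1/\varepsilon)+2^{\tilde O(\varepsilon^{-2/3})}$. Both bounds are far below the number of distinguishable kernels, which can be $2^{\Omega(1/\varepsilon^2)}$.

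## 1 Introduction

We study the complexity of the kernel spatial scan statistic [8] when the dimension is not fixed. One argument for that statistic was that smooth anomalies are easier to search for than binary regions. We show that smoothness removes the exponential dependence on dimension, and we identify the cost that remains.

To recall the setting, let $B$ be a multiset of $n$ points in $\mathbb R^d$, each with a measured value $m(x)\in\{0,1\}$. A *model* consists of a center $c$, a bandwidth $r>0$, and rates $0\le q\le p\le1$. It gives $x$ the rate
$$g(x)=q+(p-q)K(x),\qquad K(x)=\exp(-\|x-c\|^2/r^2).$$
Writing $\mathsf E_B$ for the average over $B$, its log-likelihood is
$$\ell_B=\mathsf E_B\big[m\log g+(1-m)\log(1-g)\big].$$
Let $\ell_0^*$ be the best value among the *constant* models, those with $p=q$. The KSSS is
$$\Phi^*=\sup_{p,q,c,r}\ell_B-\ell_0^*\ \in[0,\log 2].$$

**Unsaturated inputs.** We call an input *unsaturated* if the supremum is attained with $p\le1-\varepsilon$. That is, the best fit does not make the measured event almost certain at the epicenter. The analysis in [8] sets the derivatives in both $p$ and $q$ to zero at the optimum, so it also treats the rates as interior. Our condition is a quantitative form of this for $p$ alone.

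**Related work on SSS, kernels and dimension.** Kulldorff's spatial scan statistic (SSS) [10] uses balls, which are usually handled by lifting them to halfspaces. Maximum halfspace discrepancy can be approximated in time $\tilde O(n+\varepsilon^{-d})$ for fixed $d$ [12], and this is conditionally optimal [13]. When $d$ is unbounded, even weak approximation is NP-hard [7].

For kernels, [8] gives time $\tilde O(\varepsilon^{-7})$ for one bandwidth in the plane. The closest dimension-free result is due to Phillips and Pourmahmood-Aghababa [16], who cover the kernels of one bandwidth on any data set by $2^{\tilde O(1/\varepsilon^2)}$ representatives. The exponent $1/\varepsilon^2$ also appears in the mode-finding algorithm of Lee et al. [11]. It is conditionally optimal for fitting a halfspace with margin $\varepsilon$ [3] or a bounded ReLU [5].

Covers cannot be made smaller. Take $B=\{e_1,\dots,e_k\}$, $r=1$, and centers in $\{\pm k^{-1/2}\}^k$ that form a code of constant rate and relative distance. This gives $2^{\Omega(k)}$ kernels whose pairwise average differences on $B$ are $\Omega(k^{-1/2})$.

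**Our contributions, and the obstacles.** We prove the following bounds, where $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\varepsilon)$. The lower bound assumes the randomized Exponential Time Hypothesis (ETH).

| Inputs | Time beyond $d\cdot\mathrm{poly}(1/\varepsilon)$ (Theorem 3.5) | Lower bound (Theorem 4.3) |
|---|---|---|
| unsaturated | $2^{\tilde O(\varepsilon^{-1/2})}$ | $2^{\tilde\Omega(\varepsilon^{-1/2})}$ |
| all | $2^{\tilde O(\varepsilon^{-2/3})}$ | $2^{\tilde\Omega(\varepsilon^{-1/2})}$ |

The algorithm starts from a known device, the enumeration of perceptron updates (see [3]). At cost $2^{\tilde O(1/\gamma^2)}$, it finds an *anchor* that agrees with the optimum to accuracy $\gamma$ on every data point. Simply evaluating the anchors would need $\gamma=\varepsilon$. Optimizing a quadratic Taylor polynomial around each anchor allows $\gamma^3=\varepsilon$.

To reach $\gamma^4=\varepsilon$, it seems necessary to maximize a cubic polynomial, which is intractable in general. The main idea is that the likelihood equations at the unknown optimum eliminate the cubic term. What remains is a first-order stationarity problem and one semidefinite program. A second obstacle is that rounding this program must keep $p\le1$. We show that either it does so with small loss, or we learn a direction in which the anchor can be improved.

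## 2 Derivation of a Local Form of the KSSS

Throughout, $\varepsilon$ is below a small absolute constant, and $L=C\log^4(1/\varepsilon)$ for a large absolute constant $C$. We aim for error $O(L\varepsilon)$ and rescale at the end. We count operations on reals, including $\exp$, $\log$ and square roots. A spectral decomposition is charged polynomial time, and drawing a random point of $B$ is charged $O(d)$.

**The height parameter.** For $q<p$, define the *height* $h\ge0$ by $p=q+(1-q)e^{-h}$, and write a model as $\theta=(q,r,c,h)$. Constant models have $h=\infty$. Put
$$u(x)=h+\|x-c\|^2/r^2 .$$
Then $g=q+(1-q)e^{-u}$, and the *term* of $x$ in $\ell_B$ is $f_{m(x)}(u(x))$, where
$$f_1(u)=\log\big(q+(1-q)e^{-u}\big),\qquad f_0(u)=\log(1-q)+\log(1-e^{-u}).$$
Define the *score*
$$\Psi_x(\theta)=f'_{m(x)}(u(x))\cdot\Big(1,\frac{x-c}{r}\Big)\in\mathbb R^{1+d},$$
with $\Psi_x=0$ for constant models. The derivatives of $\ell_B$ in $h$ and $c$ vanish exactly when $\mathsf E_B\Psi=0$.

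A model is *regular* if $\varepsilon^2\le q\le1-\varepsilon$ and $h\ge\varepsilon$. The appendix bounds the derivatives of regular models (Lemma A.1) and shows that it suffices to consider them (Lemma A.2).

**The local form.** Fix a sample $S=\{x_1,\dots,x_N\}$. A *node* $\nu=(q,r,a,t)$ consists of a rate $q\in[\varepsilon^2,1-\varepsilon]$, a bandwidth $r$, an anchor $a\in\mathbb R^d$ and a number $t>0$. It represents the regular models
$$\theta_\nu(v)=\big(q,\ r,\ a+r\sqrt t\,v,\ \varepsilon+t(1-\|v\|^2)\big),\qquad\|v\|\le1 .$$
Let $F_\nu(v)=\ell_S(\theta_\nu(v))$.

**Lemma 2.1.** *We have $F_\nu(v)=\frac1N\sum_i\varphi_i(\langle b_i,v\rangle)$, where $\|b_i\|\le1$ and*

1. *$|\varphi_i(\langle b_i,v\rangle)|\le L$ for $\|v\|\le1$;*
2. *$|\varphi_i^{(j)}(s)|=O(L)$ for $|s|\le0.99$ and $1\le j\le4$.*

*Moreover, $\|\nabla F_\nu(v)\|\le2(\sqrt t+t)\,\|\mathsf E_S\Psi(\theta_\nu(v))\|$.*

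*Proof.* Put $y_i=(x_i-a)/r$, $U_i=\varepsilon+t+\|y_i\|^2$ and $b_i=2\sqrt t\,y_i/U_i$. Then $\|b_i\|\le1$. The terms in $\|v\|^2$ cancel, leaving
$$u(x_i)=U_i-2\sqrt t\,\langle y_i,v\rangle=U_i(1-\langle b_i,v\rangle).$$
Take $\varphi_i(s)=f_{m(x_i)}(U_i(1-s))$. Lemma A.1(i) gives the first property. It also gives $|\varphi_i^{(j)}(s)|\le L(1-s)^{-j}$, and hence the second. Finally,
$$\nabla F_\nu(v)=-\frac{2\sqrt t}N\sum_if'_{m(x_i)}(u(x_i))\,y_i ,$$
and $y_i=(x_i-c)/r+\sqrt t\,v$, where $c$ is the center of $\theta_\nu(v)$. ∎

## 3 Computing the Approximate KSSS in Any Dimension

We first optimize around one anchor, then search over anchors, and finally bound the sample size.

### 3.1 Approximating $\Phi$ near an Anchor

Fix a function $F=F_\nu$ and $\gamma\le1/32$. A vector $v$ is *flat* if $\|v\|\le1$ and $|\langle b_i,v\rangle|\le\gamma$ for all $i$.

All computations take place in the span of the $b_i$, which has dimension at most $N$. Projecting $v$ onto this span preserves flatness, $F(v)$, $\nabla F(v)$, and its inner product with every computed vector. So in the proofs we assume that $v$ lies in the span.

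**Three tools.** First, each convex feasible set below is bounded, has an efficient separation test, and contains a known ball of radius $1/\mathrm{poly}(N/\varepsilon)$. The ellipsoid method [6] therefore maximizes each of our linear objectives to within $\varepsilon/2$, at a feasible point, in time $\mathrm{poly}(N/\varepsilon)$.

Second, if $\|w\|\le\frac14$, $\|v\|\le1$ and $\langle w,v\rangle\le\frac1{32}$, then
$$\Big\|\frac{16w+v}{17}\Big\|^2\le\frac{16+1+1}{289}<\frac1{16}.\tag{1}$$

Third, we use the rounding of Nemirovski, Roos and Terlaky [14]. Given $Z\succeq0$ with eigenvalues $\lambda_j$ and orthonormal eigenvectors $o_j$, its *rounding* is $\xi=\sum_j\pm\sqrt{\lambda_j}\,o_j$, with uniform 4-wise independent signs. Expanding the products gives, for every $b$,
$$\|\xi\|^2=\operatorname{tr}Z,\qquad \mathsf E\,\xi\xi^{\top}=Z,\qquad \mathsf E\langle b,\xi\rangle^4\le3(b^\top Zb)^2.\tag{2}$$
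The signs can be drawn from a space of size $\mathrm{poly}(N)$ [2], so we can try all outcomes.

**Eliminating the cubic term.** The next lemma returns a candidate $\hat v$ and a *hint* $w$. The candidate competes with every flat critical point that is not correlated with the hint.

**Lemma 3.1.** *Let $\gamma=\varepsilon^{1/4}$. In time $\mathrm{poly}(N/\varepsilon)$ we can find $w$ and $\hat v$ in the unit ball such that every flat $v$ with $\langle w,v\rangle\le1/32$ satisfies*
$$F(v)\le F(\hat v)+\|\nabla F(v)\|+O(L\varepsilon).$$

*Proof.* Let $W$ be the convex set of flat vectors of norm at most $1/4$. We first find $w\in W$ such that
$$\langle\nabla F(w),w'-w\rangle\le\varepsilon\quad\text{for all }w'\in W.\tag{3}$$
Use Frank–Wolfe steps from $w=0$. Maximize the left side of (3) to within $\varepsilon/2$, and stop if the value found is at most $\varepsilon/2$. Otherwise move a fraction $\Theta(\varepsilon/L)$ of the way to $w'$. The Hessian has norm $O(L)$ on $W$, so this raises $F$ by $\Omega(\varepsilon^2/L)$. Since $|F|\le L$, there are $O(L^2/\varepsilon^2)$ steps.

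Next let $H=\nabla^2F(w)$, and maximize $\langle H,Z\rangle$ to within $\varepsilon$ subject to
$$Z\succeq0,\qquad\operatorname{tr}Z\le\tfrac{25}{16},\qquad b_i^\top Zb_i\le4\gamma^2\ \text{ for all }i.$$
Let $\xi$ be the rounding of $Z$, and let $\hat v$ be the best of the points $w\pm\xi/\sqrt3$. These have norm at most $\frac14+\frac5{4\sqrt3}<0.99$. Expand $F$ around $w$ and average over the sign and over $\xi$. The terms of order one and three cancel, so (2) gives
$$F(\hat v)\ge F(w)+\tfrac16\langle H,Z\rangle-O(L\gamma^4).\tag{4}$$

Now take $v$ as in the statement. Put $z=v-w$ and $\phi(s)=F(w+sz)$. The segment from $w$ to $v$ is flat and $|\langle b_i,z\rangle|\le2\gamma$, so $|\phi^{(4)}|=O(L\gamma^4)$ on $[0,1]$. Taylor's theorem gives
$$\begin{aligned}\phi(1)&=\phi(0)+\phi'(0)+\tfrac12\phi''(0)+\tfrac16\phi'''(0)+O(L\gamma^4),\\ \phi'(1)&=\phi'(0)+\phi''(0)+\tfrac12\phi'''(0)+O(L\gamma^4).\end{aligned}$$
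Subtracting one third of the second line from the first removes $\phi'''(0)$:
$$F(v)=F(w)+\tfrac23\langle\nabla F(w),z\rangle+\tfrac16z^\top Hz+\tfrac13\langle\nabla F(v),z\rangle+O(L\gamma^4).\tag{5}$$

By (1), $w+z/17\in W$, so (3) gives $\langle\nabla F(w),z\rangle\le17\varepsilon$. Since $\|z\|\le5/4$, the matrix $zz^\top$ is feasible, so $z^\top Hz\le\langle H,Z\rangle+\varepsilon$. Substituting these bounds in (5) and comparing with (4) proves the claim. ∎

**Without the likelihood equations.** If $p$ is at its boundary, the gradient at the optimum need not be small. We then stop one order earlier.

**Lemma 3.2.** *Let $\gamma=\varepsilon^{1/3}$. In time $\mathrm{poly}(N/\varepsilon)$ we can find $w$ and $\hat v$ in the unit ball such that every flat $v$ with $\langle w,v\rangle\le1/32$ satisfies $F(v)\le F(\hat v)+O(L\varepsilon)$.*

*Proof.* Define
$$Q(w,Z)=F(0)+\langle\nabla F(0),w\rangle+\tfrac12\langle\nabla^2F(0),Z\rangle.$$
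For every $v$ in the unit ball,
$$|F(v)-Q(v,vv^\top)|\le\frac{O(L)}N\sum_i|\langle b_i,v\rangle|^3.\tag{6}$$
This follows from Taylor's theorem for the terms with $|\langle b_i,v\rangle|\le0.99$, and from boundedness for the others.

Maximize $Q(w,Z)$ to within $\varepsilon$ over the convex set
$$Z\succeq ww^\top,\qquad\operatorname{tr}Z\le1,\qquad\|w\|\le\tfrac14,\qquad b_i^\top Zb_i\le\gamma^2\ \text{ for all }i.$$
For $v$ as in the statement, (1) shows that $\frac{16}{17}(w,Z)+\frac1{17}(v,vv^\top)$ is feasible. As $Q$ is affine, $Q(v,vv^\top)\le Q(w,Z)+17\varepsilon$. By (6), $F(v)\le Q(w,Z)+O(L\varepsilon)$.

To round inside the ball we use a two-root step, as in Sturm and Zhang [18]. Let $\xi$ be the rounding of $Z-ww^\top$, so that $\|\xi\|^2\le1-\|w\|^2$. Consider the equation
$$(1-\|w\|^2)(s^2-1)+2\langle w,\xi\rangle s=0 .$$
Its roots have product $-1$ and their sum lies in $[-1,1]$, so both lie in $[-2,2]$. Each satisfies $\|w+s\xi\|\le1$. Given $\xi$, choose one root $s$ at random so that $\mathsf E s=0$. The equation then forces $\mathsf Es^2=1$.

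Thus $V=w+s\xi$ lies in the unit ball, with $\mathsf EV=w$ and $\mathsf EVV^\top=Z$. From $|\langle b_i,w\rangle|\le\gamma$ and (2) we get $\mathsf E|\langle b_i,V\rangle|^3=O(\gamma^3)$. Hence (6) gives $\mathsf EF(V)\ge Q(w,Z)-O(L\varepsilon)$. Let $\hat v$ be the best outcome of $V$. ∎

### 3.2 Gridding and Branching

We put grids on the scalar parameters only. Let $\eta=\varepsilon^6$ and $T=\log(1/\eta)$.

- The rate grid $\mathcal Q$ is an $\eta$-net of $[\varepsilon^2,1-\varepsilon]$, of size $O(1/\eta)$.
- The grid $\mathcal T$ consists of the positive multiples of $\eta$ up to $T+1$.
- The bandwidth grid $\mathcal R$ consists of $1$ and the numbers $e^{j\eta}\|x-x'\|$, for distinct locations $x,x'\in S$ and integers $|j|\le\lceil T/\eta\rceil$.

The nodes form a forest. Its roots are all $(q,r,a,t)\in\mathcal Q\times\mathcal R\times S\times\mathcal T$. A node $\nu=(q,r,a,t)$ with hint $w_\nu$ has the children
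$$(q,\ r,\ a\pm\gamma r\sqrt t\,b,\ t'),\qquad b\in\{b_1,\dots,b_N,w_\nu\},\quad t'\in\mathcal T.$$
We stop at depth $D=\lceil\gamma^{-2}(\log(T/\eta)+2)\rceil$. The forest has $(N/\varepsilon)^{O(D)}$ nodes, whatever the dimension or the spread of $S$.

> **Algorithm 1.** KernelBranch$(S,\varepsilon,\gamma)$
>
> 1. Start a list with the constant models whose rate is in $\mathcal Q$.
> 2. For each node $\nu$, from the roots down to depth $D$:
>    - compute $w_\nu$ and $\hat v_\nu$ by Lemma 3.1 if $\gamma=\varepsilon^{1/4}$, or by Lemma 3.2 if $\gamma=\varepsilon^{1/3}$;
>    - add $\theta_\nu(0)$ and $\theta_\nu(\hat v_\nu)$ to the list.
> 3. Return the listed model $\hat\theta$ with the largest $\ell_S$.

**Lemma 3.3.** *For any $0<\gamma\le1/32$ and any hints of norm at most $1$, every regular model $\theta$ satisfies one of the following.*

*(a) Its terms on $S$ are all within $O(\varepsilon)$ of those of a constant model with rate in $\mathcal Q$, or all within $O(\varepsilon)$ of those of $\theta_\nu(0)$ for some root $\nu$.*

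*(b) There are a node $\nu$ and a flat $v$ with $|\langle w_\nu,v\rangle|\le\gamma$, such that $\theta_\nu(v)$ and $\theta$ have the same center and differ by at most $\eta$ in each of $q$, $\log r$ and $h$.*

*Proof.* Round $q$ to $\mathcal Q$. Also round $r$ to $\mathcal R$ if this changes $\log r$ by at most $\eta$. By Lemma A.1(ii), every term changes by $O(\varepsilon^2)$. The same lemma shows that a term with $u\ge T$ is within $O(\varepsilon^2)$ of its value at $u=\infty$. So (a) holds unless some $x_0\in S$ has $u(x_0)\le T$. Fix such a point.

*Suppose $r$ could not be rounded.* Let $r'\in\mathcal R$ be nearest to $r$ on the logarithmic scale. For $x\ne x_0$, the grid around $\log\|x-x_0\|$ spans an interval of radius at least $T$. The point $\log r$ lies beyond one endpoint, and $\log r'$ lies at or beyond the same endpoint. Therefore each $x\in S$ satisfies
$$\|x-x_0\|\le\eta\min(r,r')\qquad\text{or}\qquad\|x-x_0\|\ge\max(r,r')/\eta .$$
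Take the root $\nu=(q,r',x_0,t)$ with $t$ within $\eta$ of $u(x_0)-\varepsilon$. At points of the first kind, both $\theta$ and $\theta_\nu(0)$ have $u=u(x_0)+O(\eta\sqrt T)$. At points of the second kind, both have $u\ge T$. Lemma A.1(ii) gives (a).

*Suppose $r\in\mathcal R$.* We descend the forest using the potential
$$\tau(a)=\|c-a\|^2/r^2+h-\varepsilon\ge0 .$$
Start at $a=x_0$, where $\tau\le T$. At anchor $a$, let $t$ be the least element of $\mathcal T$ with $t\ge\tau(a)$. Put $\nu=(q,r,a,t)$ and $v=(c-a)/(r\sqrt t)$. Then $\|v\|\le1$, and $\theta_\nu(v)$ has center $c$ and height $h+t-\tau(a)\in[h,h+\eta]$.

If $|\langle b,v\rangle|\le\gamma$ for all $b\in\{b_1,\dots,b_N,w_\nu\}$, then (b) holds. Otherwise take a violating $b$, with its sign chosen so that $\langle b,v\rangle>\gamma$, and move to $a'=a+\gamma r\sqrt t\,b$. Then
$$\tau(a')-\tau(a)=t\big(\|v-\gamma b\|^2-\|v\|^2\big)\le-\gamma^2t\le-\gamma^2\max(\tau(a),\eta).$$
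After $\lceil\gamma^{-2}\log(T/\eta)\rceil$ moves we have $\tau\le\eta$, and at most $\gamma^{-2}$ further moves are possible. So the descent reaches (b) within depth $D$. ∎

### 3.3 Sampling

The same forest shows that a small sample represents every regular model.

**Lemma 3.4.** *Let $S$ consist of $N=\lceil\varepsilon^{-10}\rceil$ independent uniform draws from $B$. With probability at least $0.9$, all regular $\theta$ satisfy $|\ell_S(\theta)-\ell_B(\theta)|=O(L\varepsilon)$. For each fixed regular $\theta$, with probability at least $0.9$, $\|\mathsf E_S\Psi(\theta)-\mathsf E_B\Psi(\theta)\|=O(\varepsilon)$.*

*Proof.* Apply Lemma 3.3 with $\gamma=\varepsilon$ and zero hints. In case (b), Lemmas A.1(ii) and 2.1 show that the terms of $\theta$ and $\theta_\nu(0)$ differ by $O(L\varepsilon)$. Thus on every sample, the vectors of terms have a cover in the maximum norm of radius $\kappa=O(L\varepsilon)$ and size $M$, with $\log M=O(\varepsilon^{-2}\log^2(1/\varepsilon))$. All terms are bounded by $L$. Symmetrization and Massart's lemma [17, Ch. 26] give
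$$\mathsf E\sup_\theta|\ell_S(\theta)-\ell_B(\theta)|\le2\kappa+2L\sqrt{2\log(2M)/N}=O(L\varepsilon).$$
For the scores, $\|\Psi_x\|=O(\varepsilon^{-4})$, so the expected squared error is $O(\varepsilon^{-8}/N)=O(\varepsilon^2)$. Markov's inequality gives both claims. ∎

**Theorem 3.5.** *With probability at least $2/3$, we can compute $\Phi^*$ to within $\varepsilon$, together with a model whose log-likelihood is within $\varepsilon$ of the supremum. The time is*

1. *$d\cdot\mathrm{poly}(1/\varepsilon)+\exp\big(O(\varepsilon^{-1/2}\log^4\frac1\varepsilon)\big)$ on unsaturated inputs;*
2. *$d\cdot\mathrm{poly}(1/\varepsilon)+\exp\big(O(\varepsilon^{-2/3}\log^5\frac1\varepsilon)\big)$ on all inputs.*

*Proof.* Run KernelBranch on the sample of Lemma 3.4, with $\gamma=\varepsilon^{1/4}$ in the first case and $\gamma=\varepsilon^{1/3}$ in the second.

Lemma A.2 gives a regular $\theta$ with $\ell_B(\theta)\ge\sup\ell_B-O(\varepsilon)$. In the first case it also has $\|\mathsf E_B\Psi(\theta)\|\le\varepsilon$. Assume both events of Lemma 3.4. We claim that
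$$\ell_S(\hat\theta)\ge\ell_S(\theta)-O(L\varepsilon).$$

This is immediate if $\theta$ satisfies Lemma 3.3(a). Otherwise take $\nu$ and $v$ from (b). Lemma A.1(ii) gives $F_\nu(v)\ge\ell_S(\theta)-O(\varepsilon^2)$. In the second case, Lemma 3.2 now proves the claim. In the first case, Lemma A.1(ii) also gives $\|\mathsf E_S\Psi(\theta_\nu(v))\|=O(\varepsilon)$. Since $t\le T+1$, Lemma 2.1 gives $\|\nabla F_\nu(v)\|=O(L\varepsilon)$, and Lemma 3.1 proves the claim.

All listed models are regular, so $\ell_B(\hat\theta)$ and $\ell_S(\hat\theta)$ are both within $O(L\varepsilon)$ of $\sup\ell_B$. Likewise, the best sample value of a listed constant model is within $O(L\varepsilon)$ of $\ell_0^*$. The difference of these two sample values estimates $\Phi^*$.

All anchors and listed centers lie in the affine hull of $S$. We compute orthonormal coordinates for it once, in time $O(dN^2)$. Each node then costs $\mathrm{poly}(1/\varepsilon)$, and there are $\exp(O(\gamma^{-2}\log^2\frac1\varepsilon))$ nodes. Finally, replace $\varepsilon$ by $\varepsilon/(C'\log^4\frac1\varepsilon)$ for a large constant $C'$. ∎

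**Other smooth models.** Lemma 3.1 applies to any $F(v)=\frac1N\sum_i\varphi_i(\langle b_i,v\rangle)$ in which $\|b_i\|\le1$, and the $\varphi_i$ and their first four derivatives are $O(1)$ on $\mathbb R$. An example is the negated squared error of a sigmoid unit with bounded labels. Apply the lemma to $F(a+\cdot)$, starting from $a=0$ and branching to $a\pm\gamma b$ as above. For a critical point $v^*$ in the unit ball, each violation lowers $\|v^*-a\|^2$ by $\gamma^2$. So in time $d\,(N/\varepsilon)^{O(1/\sqrt\varepsilon)}$ we find a point of $\mathbb R^d$ whose value is at least $F(v^*)-\varepsilon$ for every such $v^*$.

## 4 Hardness of Approximating the KSSS

We now show that the exponent $1/2$ cannot be improved. Randomized ETH states that no randomized algorithm solves 3-SAT in time subexponential in the number of variables. We use a standard consequence of sparsification [9], quasi-linear PCPs [4], and the linear-size gap reductions to bounded-degree Max-Cut [1, 15].

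**Fact 4.1.** *There are constants $\Delta,\rho,C_0>0$ such that, under randomized ETH, no algorithm running in time $2^{k/\log^{C_0}k}$ estimates the maximum cut of every $k$-vertex graph of maximum degree $\Delta$ to within $\rho k$.*

Fix such a graph, with edge set $E$ and maximum cut size $\mathrm{MC}$. In this section the implied constants depend only on $\Delta$. Let $1/\delta$ be a large constant integer, and put
$$\omega=\delta^2,\qquad\sigma=\omega/k,\qquad M=16k^2/\delta^5 .$$

**The data set.** A *pair at $x$ of weight $W$ and frequency $\pi$* consists of $WM/2$ points at each of $x$ and $-x$. At each location, a fraction $\pi$ of them have $m=1$. In $\mathbb R^{k+2}$, with basis $e_{-1},e_0,\dots,e_k$, we place the following pairs.

| Pair | Location | Weight | Frequency |
|---|---|---|---|
| control | $0$ | $1$ | $3/4$ |
| control | $e_0$ | $1$ | $1/2-\omega/4$ |
| control | $e_0+e_{-1}$ | $1$ | $3/8$ |
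| vertex $i$ | $e_i$ | $\omega/k$ | $3/4+\sigma$ |
| edge $ij$ | $e_i-e_j$ | $\omega\delta\sigma/k$ | $1$ |

All counts are integers, the total weight $W_{\rm tot}$ is at most $4$, and $n=O(k^2)$. The controls will fix the rates and bandwidth. The vertex pairs will push each remaining coordinate of $c$ toward one of two opposite values.

**The likelihood of a pair.** Write
$$g(x)=q+A\lambda^{\|x\|^2}e^{\langle z,x\rangle},\qquad \lambda=e^{-1/r^2},\quad z=2c/r^2,\quad A=(p-q)e^{-r^2\|z\|^2/4}.$$
Put $G_j=q+A\lambda^j$ for $j=0,1,2$, and $H_\pi(g)=\pi\log g+(1-\pi)\log(1-g)$. For a pair with $\|x\|^2=j$, let $s=\cosh\langle z,x\rangle-1\ge0$. Then
$$g(x)g(-x)=G_j^2(1+\alpha_js),\qquad(1-g(x))(1-g(-x))=(1-G_j)^2(1-\beta_js),$$
where
$$\alpha_j=\frac{2q(G_j-q)}{G_j^2},\qquad\beta_j=\frac{2(1-q)(G_j-q)}{(1-G_j)^2}.$$
So the pair contributes $W\,[H_\pi(G_j)+R(s)]$ to $W_{\rm tot}\ell_B$, where
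$$R(s)=\tfrac\pi2\log(1+\alpha_js)+\tfrac{1-\pi}2\log(1-\beta_js).$$
The function $R$ is concave, with $R(0)=0$.

The *reference model* has $q=\frac14$, $A=\lambda=\frac12$ and $z=0$. For it,
$$G=G^\circ=(\tfrac34,\tfrac12,\tfrac38),\qquad\alpha_1=\tfrac12,\quad\beta_1=\tfrac32,\quad\alpha_2=\tfrac49,\quad\beta_2=\tfrac{12}{25}.$$
Let $\Lambda$ be $W_{\rm tot}\ell_B$ minus its value at the reference model.

**Lemma 4.2.** *For small enough $\delta$, the supremum of $\Lambda$ is attained with $p\le4/5$, and*
$$\max\Lambda=\omega\sigma^2\Big(\frac43+\frac{64}{27}\,\delta\,\frac{\mathrm{MC}}k+O(\delta^2)\Big).$$

*Proof.* Consider any model with $\Lambda\ge0$.

*Locating the model.* The vertex and edge pairs contribute at most $0$ to $W_{\rm tot}\ell_B$, and at the reference model they contribute $-O(\omega)$. At the reference model the controls are within $O(\omega^2)$ of their largest possible contribution. So at each of the five control locations, the Kullback–Leibler divergence between the frequency and $g$ is $O(\omega)$. By Pinsker's inequality, $g$ is within $O(\delta)$ of its reference value there.

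Since $G_j-q$ is the geometric mean of $g(x)-q$ and $g(-x)-q$, the number $G_j$ lies between $g(x)$ and $g(-x)$. Hence $\zeta:=\|G-G^\circ\|=O(\delta)$. The identity $(G_0-q)(G_2-q)=(G_1-q)^2$ gives
$$q=\frac{G_0G_2-G_1^2}{G_0+G_2-2G_1},$$
and the denominator is $1/8$ at $G^\circ$. So $q,A,\lambda,\alpha_j,\beta_j$ are smooth functions of $G$ near $G^\circ$. Each is within $O(\zeta)$ of its reference value.

*The $H$ terms.* Their weighted sum is
$$H_{3/4}(G_0)+(1+\omega)H_{1/2}(G_1)+H_{3/8}(G_2)+\omega\sigma\log\frac{G_1}{1-G_1}+\frac{\omega\delta\sigma|E|}k\log G_2 .$$
By Pinsker's inequality, they contribute at most $-2\zeta^2+O(\omega\sigma\zeta)$ to $\Lambda$.

*The $R$ terms of the controls.* Let $s'$ and $s''$ be the values of $s$ at the two nonzero controls. Their slopes $R'(0)$ are $-\frac14+O(\delta)$ and $-\frac1{15}+O(\delta)$. By concavity, they contribute at most $-(s'+s'')/20$.

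*The $R$ terms of the vertices.* Finiteness of the likelihood gives $s_i<1/\beta_1<1$. We have $R'(0)=\sigma+O(\zeta)$ and $R''(0)=-\frac38+O(\zeta+\sigma)$. On the whole domain,
$$R'''(s)\le\pi\alpha_1^3-(1-\pi)\beta_1^3=-\tfrac34+O(\delta)<0 .$$
Therefore
$$R(s_i)\le\sigma s_i-\tfrac3{16}s_i^2+O(\zeta s_i+\sigma s_i^2).$$

*The $R$ terms of the edges.* Here $R(s_{ij})\le(\frac29+O(\zeta))s_{ij}$. Let $\chi_i\in\{\pm1\}$ be the sign of $z_i$. The addition formula for $\cosh$, together with $\sinh^2z_i=2s_i+s_i^2$, gives
$$s_{ij}=s_i+s_j-2\chi_i\chi_j\sqrt{s_is_j}+O(s_i^2+s_j^2).$$

*Adding the bounds.* Put $\mu_i=s_i/\sigma$ and $X^2=\frac1k\sum_i(\mu_i-\frac83)^2$. Then
$$\frac1k\sum_i\Big(\mu_i-\frac3{16}\mu_i^2\Big)=\frac43-\frac3{16}X^2 .$$
Since $\sqrt{\mu_i\mu_j}$ lies between $\mu_i$ and $\mu_j$, and degrees are bounded,
$$\sum_{ij\in E}\big(\mu_i+\mu_j-2\chi_i\chi_j\sqrt{\mu_i\mu_j}\big)\le\tfrac{32}3\mathrm{MC}+O(kX).$$
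The terms involving $\zeta$ total at most
$$-2\zeta^2+O(\omega\sigma\zeta(1+X))\le O(\omega^2\sigma^2(1+X^2)).$$
The remaining quadratic errors total $O(\omega\sigma^3(1+X^2))$. Now use $\sigma\le\omega=\delta^2$, and absorb the edge error $O(\delta X)$ into $X^2/32+O(\delta^2)$. For small $\delta$ this gives
$$\Lambda\le-\frac{s'+s''}{20}+\omega\sigma^2\Big(\frac43+\frac{64}{27}\,\delta\,\frac{\mathrm{MC}}k-\frac{X^2}8+O(\delta^2)\Big).\tag{7}$$
This is the required upper bound.

*Attainment.* As $\Lambda\ge0$, (7) forces $X=O(1)$ and $s'+s''=O(\omega)$. Hence $\sum_is_i=O(k\sigma)=O(\omega)$. Using $\cosh y-1\ge y^2/2$, we get $\|z\|^2=O(\omega)$. So every model with $\Lambda\ge0$ has $(p,q,r,c)$ within $O(\delta)$ of $(\frac34,\frac14,(\log2)^{-1/2},0)$. By compactness the supremum is attained there, with $p\le4/5$.

*The lower bound.* Keep the reference values of $q,A,\lambda$, and put $z_{-1}=z_0=0$. Give $z_1,\dots,z_k$ the signs of a maximum cut, and the magnitude for which $s_i=8\sigma/3$. Then $p=\frac34+O(\omega)$, so this is a valid model. Each vertex has $R=\frac43\sigma^2+O(\sigma^3)$. Each cut edge has $R=\frac{64}{27}\sigma+O(\sigma^2)$, and all other pairs have $R=0$. Summing with the weights gives the stated value. ∎

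**Theorem 4.3.** *There is a constant $C_1$ such that, under randomized ETH, no algorithm approximates $\Phi^*$ to within $\varepsilon$ in time*
$$2^{\varepsilon^{-1/2}/\log^{C_1}(1/\varepsilon)}\cdot\mathrm{poly}(n,d).$$
*This holds even when $B\subset\{-1,0,1\}^d$, $n=O(1/\varepsilon)$, and the optimum is attained with $p\le4/5$.*

*Proof.* Take $\varepsilon=\delta^2\omega\sigma^2=\delta^8/k^2$. The value $\ell_0^*$ and the likelihood of the reference model are explicit. So an $\varepsilon$-approximation of $\Phi^*$ determines $\max\Lambda$ to within $O(\varepsilon)$. By Lemma 4.2, it determines $\mathrm{MC}$ to within $O(\delta k)$, which is below $\rho k$ for a small constant $\delta$. Since $k=\Theta(\varepsilon^{-1/2})$, taking $C_1=C_0+1$ contradicts Fact 4.1. ∎

## 5 Conclusion

We showed that the Bernoulli KSSS can be approximated over all centers and bandwidths in time linear in the dimension and independent of the number of points. On unsaturated inputs the remaining cost is $2^{\tilde\Theta(1/\sqrt\varepsilon)}$, assuming randomized ETH. The two bounds meet at the fourth Taylor term: the algorithm handles every lower order, and the reduction uses the fourth to encode a binary choice. We did not close the gap for saturated inputs, where the best exponent lies between $1/2$ and $2/3$.

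## A Regularity of the Bernoulli KSSS

### A.1 Derivative Bounds

**Lemma A.1.** *Let $q\in[\varepsilon^2,1-\varepsilon]$ and $f\in\{f_0,f_1\}$.*

*(i) We have $|u^jf^{(j)}(u)|\le L$ for $u>0$ and $1\le j\le4$, and $|f(u)|\le L$ for $u\ge\varepsilon$.*

*(ii) For $u\ge\varepsilon$, each of $|f'|$, $|f''|$ and $|\partial_qf'|$ is $O(\varepsilon^{-4}e^{-u})$. Over regular models with a fixed center, the term of $x$ and the score $\Psi_x$ are $O(\varepsilon^{-4})$-Lipschitz in $(q,\log r,h)$. Also $\|\Psi_x\|=O(\varepsilon^{-4})$.*

*Proof.* (i) The function $f_0'(u)=1/(e^u-1)$ has a simple pole at $0$, and it and its derivatives decay exponentially. So $u^jf_0^{(j)}(u)=O(1)$. Next,
$$f_1(u)=\log q+\log(1+e^{u_0-u}),\qquad u_0=\log\tfrac{1-q}q\le2\log\tfrac1\varepsilon .$$
Its derivatives of orders one to four are $O(\min(1,e^{u_0-u}))$, which gives the bound. For $u\ge\varepsilon$, both $g$ and $1-g$ are at least $\varepsilon^2/2$, so $|f|\le L$.

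(ii) Direct differentiation gives
$$f_1'=-\frac{(1-q)e^{-u}}g,\qquad f_1''=\frac{q(1-q)e^{-u}}{g^2},\qquad\partial_qf_1'=\frac{e^{-u}}{g^2},$$
$$f_0'=\frac{e^{-u}}{1-e^{-u}},\qquad f_0''=-\frac{e^{-u}}{(1-e^{-u})^2},\qquad\partial_qf_0'=0 .$$
The first claim follows from $g\ge\varepsilon^2$ and $1-e^{-u}\ge\varepsilon/2$. Also $|\partial_qf|\le\varepsilon^{-2}$. The other claims follow by the chain rule, since $|\partial u/\partial\log r|\le2u$, $\|x-c\|/r\le\sqrt u$, and $(1+u)^{3/2}e^{-u}$ is bounded. ∎

### A.2 Restricting the Rates

**Lemma A.2.** *(a) For every model $\theta^*$ there is a regular $\theta$ with $\ell_B(\theta)\ge\ell_B(\theta^*)-O(\varepsilon)$, which is constant if $\theta^*$ is.*

*(b) If $\theta^*$ maximizes $\ell_B$ and has $p\le1-\varepsilon$, we may also require $\|\mathsf E_B\Psi(\theta)\|\le\varepsilon$.*

*Proof.* Note first that $p\le1-\varepsilon$ implies $h\ge1-e^{-h}=\frac{1-p}{1-q}\ge\varepsilon$.

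(a) Replace $g$ by $\varepsilon+(1-2\varepsilon)g$. Both rates now lie in $[\varepsilon,1-\varepsilon]$. Each of $g$ and $1-g$ is at least $1-2\varepsilon$ times its old value.

(b) Constant models are covered by (a), so let $q<p$. Then $0<h<\infty$, and optimality in $h$ and $c$ gives $\mathsf E_B\Psi(\theta^*)=0$. If $q\ge\varepsilon^2$, take $\theta=\theta^*$.

Otherwise raise $q$ to $\tilde q=\varepsilon^2$, keeping $r,c,h$ fixed. This raises $f_1$ and lowers $f_0$ by $O(\varepsilon^2)$. It does not change $f_0'$. The new rate function satisfies $\tilde g\ge\max(\varepsilon^2,e^{-u})\ge\varepsilon e^{-u/2}$. Since $f_1'=q/g-1$, the score of a point with $m(x)=1$ changes by at most
$$\frac{(\tilde q-q)e^{-u}}{g\,\tilde g}\sqrt{1+u}\ \le\ \frac{\varepsilon\,e^{-u/2}\sqrt{1+u}}g\ \le\ \frac\varepsilon g .$$
Finally, optimality of $\theta^*$ under an increase of $q$ gives
$$0\ge\partial_q\ell_B(\theta^*)=\frac{\mathsf E_B[m/g]-1}{1-q},$$
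which is a one-sided form of an identity in [8, Lemma A.1]. Hence the average change in the score has norm at most $\varepsilon$. ∎
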